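\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Corol}{Corollary}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{{\rm P}}
\newcommand{\EE}{{\rm E}}
\newcommand{\BB}{\mathbb B}
\newcommand{\Bc}{\mathcal B}
\newcommand{\vt}{\vartheta}
\newcommand{\op}{o_{\rm P}(1)}
\newcommand{\tod}{\stackrel{\mathcal D}{\to}}

\title{Chi-square testing near singularities:\\
a Wilks-type bound for every closed hypothesis on a Gaussian mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Watson test for the mode of a directional signal keeps its chi-square critical value and its optimal rate however weak the signal is, and it is Le Cam optimal beyond contiguity. We show that these properties can be obtained without any regularity of the null hypothesis. For a Gaussian vector with known covariance and an arbitrary closed hypothesis on its mean, a bounded geometric correction to the square root of the likelihood ratio statistic makes the statistic stochastically smaller than chi-square at every null value. For $k$ smooth restrictions with bounded second derivatives, the $\chi^2_k$ bound holds once the restrictions are relaxed by an explicit amount of the order of the variance, with no condition on the rank of the Jacobian. A variant gives a delta method with guaranteed coverage, in every dimension, for the expectation of such a smooth function of a Gaussian vector. When the unrestricted parameter has fixed dimension and an asymptotically normal estimator with consistently estimable, nonsingular covariance, the corrected test is asymptotically valid along all null sequences. In uniformly LAN models with an efficient estimator, it is also rate-optimal in every regime, and locally asymptotically maximin whenever the rescaled hypothesis converges to a subspace of the nominal dimension. The proofs rest on a comparison between the heat equation and a time-reversed mean curvature flow.
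\end{abstract}

\noindent\emph{MSC.} Primary 62F03, 62F05; secondary 60E15, 62H11.\\
\emph{Keywords.} Contiguity, delta method, directional statistics, mean curvature flow, singular hypotheses, waist inequality.

\section{Introduction}
\label{introsec}

Tests of $k$ restrictions on a parameter are routinely referred to the $\chi^2_k$ distribution. The justification, due to \citet{Wil38} and \citet{Che54}, is that the null hypothesis, magnified by $\sqrt n$ about the true value, looks like a subspace of codimension~$k$. This fails at boundaries, cusps, self-intersections and other singular points. It also fails within a distance of order $n^{-1/2}$ of such points, where the limit law depends on a quantity that cannot be estimated consistently. The likelihood ratio test may then be conservative or liberal \citep{Drt09,MAR19}, and the Wald statistic may even diverge under the null (\citealp{DRZ13}; see also \citealp{DX16}).

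\citet{PV17} studied such a singularity in directional statistics. They tested that the mode~$\theta$ of a rotationally symmetric distribution on the unit sphere of $\R^p$ equals $\theta_0$, while the distribution approaches the uniform one at an arbitrary rate. Among other things, they showed that the Watson test has three properties:
\begin{itemize}
\item[(a)] it is asymptotically valid in every regime, with the usual chi-square critical value;
\item[(b)] it attains the optimal consistency rate in every regime;
\item[(c)] it is Le Cam optimal when the signal vanishes more slowly than $n^{-1/2}$.
\end{itemize}
A high-dimensional counterpart is given in \citet{PV20}.

These results depend on a special feature of the problem: under the null, the mean vector lies on a known straight line. If one tests only the latitude of $\theta$, the null becomes a circular cone. For $p=3$, the classical $5\%$ test can then have a limiting null rejection probability above $14\%$ (Section~\ref{dirsec}). This raises the question we address: for which hypotheses can (a)--(c) be obtained together?

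The answer is that every closed hypothesis qualifies, provided that the unrestricted model is regular. This follows from a finite-sample inequality. Let $X\sim\mathcal N(\mu,\sigma^2I_N)$, let $M\subset\R^N$ be closed, and write $N=m+k$ with $m,k\ge1$. We prove that, for every $\mu\in M$,
\begin{equation}
\label{intro1}
\frac1{\sigma^2}\inf_{y\in M}\big(\|X-y\|-\rho(y)\big)_+^2
\quad\text{is stochastically smaller than }\chi^2_k,
\end{equation}
where $\rho(y)=\min\{\sigma\sqrt m,\,6(m+4)\sigma^2/R(y)\}$. Here $R(y)$ is the radius within which $M$ resembles an $m$-dimensional manifold of small mean curvature (Definition~\ref{defR}). Inequality~(\ref{intro1}) gives~(a). The correction $\rho/\sigma$ is bounded, which gives~(b). It tends to zero whenever the rescaled hypothesis converges to an $m$-dimensional subspace, which gives~(c).

For hypotheses defined by equations, no geometry needs to be computed. Let $q:\R^N\to\R^k$ be of class $C^2$, with second directional derivatives bounded in norm by $L$. We show that, for every~$\mu$,
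\begin{equation}
\label{intro2}
\frac1{\sigma^2}\inf\Big\{\|X-x\|^2:\|q(x)-q(\mu)\|\le\tfrac12mL\sigma^2\Big\}
\quad\text{is stochastically smaller than }\chi^2_k .
\end{equation}
With $\sigma^2=1/n$, a tolerance of order $1/n$ thus replaces the full-rank condition of Wilks's theorem. If $q(\mu)$ is replaced by $\EE[q(X)]$, then $m$ can be replaced by $k$, and the tolerance no longer depends on~$N$.

The closest statistical work is that of \citet{AM16} and \citet{BN26}. The former bound the minimum distance statistic in terms of the maximal curvature of a null manifold. Their critical value approaches that of the $\chi^2_N$ projection method as the curvature grows. The latter treat a single restriction whose Hessian is nonsingular at the degenerate point. They give conditions, for $N=2$, under which the $\chi^2_1$ quantile remains valid, and they use a bootstrap critical value otherwise. General devices such as a preliminary confidence set of fixed level \citep{BB94} or sample splitting \citep{WRB20} secure validity, but lose power at regular points. Asymptotic validity is also elementary if the tolerance in~(\ref{intro2}) is multiplied by a diverging factor, but the rate then deteriorates near singularities. The point of (\ref{intro1})--(\ref{intro2}) is that fixed, explicit constants suffice, at all levels simultaneously and with no remainder term.

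Several of our ideas have geometric antecedents. At regular points, the role of mean curvature as a second-order bias is classical \citep{Efr85}. The waist inequality of \citet{Gro03} states that \emph{some} fibre of any continuous map $q:\R^N\to\R^k$ obeys the $\chi^2_k$ bound. \citet{Kla18} proved that, for holomorphic maps, the fibre through $\mu$ does; see also \citet{AK18}. Inequality~(\ref{intro2}) says that, for real smooth maps, a thin explicit bundle of fibres around that one does. The distance from a Brownian motion to a fixed submanifold is studied by \citet{Tho16}. We let the set move instead. Our barriers are a version of the level-set supersolutions for mean curvature flow in arbitrary codimension \citep{AS96,ST03}, and we use the standard device of doubling the variables \citep{CIL92}. The shape of the barrier behind~(\ref{intro1}) is suggested by the ``pancake'' solutions of that flow \citep{BLT21}.

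Section~\ref{barsec} states the comparison theorem, and Section~\ref{exactsec} deduces the finite-sample bounds. Section~\ref{asysec} turns them into asymptotic tests and gives their powers. Optimality is the subject of Section~\ref{optsec}. Section~\ref{dirsec} returns to weak directional signals, and Section~\ref{sumsec} is a summary. Proofs are in the appendix.

\section{Gaussian shifts and expanding hypotheses}
\label{barsec}

Throughout, $0\le m<N$, $k=N-m$ and $\alpha\in(0,1)$. We write $X=\mu+\sigma Z$, where $\sigma>0$ and $Z$ is standard normal in $\R^N$. A known nonsingular covariance matrix reduces to this case by a linear map. We denote by $Z_{(k)}$ a standard normal vector in $\R^k$, by $\chi_k$ its norm, and by $c_\alpha$ the upper $\alpha$-quantile of $\chi_k$. The notation $U\preceq V$ means that $\PP[U>c]\le\PP[V>c]$ for all $c$. Further, $d(x,A)$ is the Euclidean distance from $x$ to $A$, with $d(x,\emptyset)=\infty$; $B(y,r)$ is an open ball; and $\BB_\ell$ is the closed unit ball of $\R^\ell$.

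The likelihood ratio statistic for $\mathcal H_0:\mu\in M$ is $d^2(X,M)/\sigma^2$. We will replace $M$ by a nearby set, obtained by letting the hypothesis expand while the variance $s$ grows from $0$ to $\sigma^2$. The following definition says how fast it must expand.

\begin{defin}
\label{defbar}
A continuous function $F:[0,\sigma^2]\times\R^N\to[0,\infty)$ is an \emph{$m$-barrier} if, at every $(s,y)$ with $s<\sigma^2$, there are orthonormal vectors $e_1,\dots,e_m$ and real numbers $a_0,\dots,a_m$ with $a_0+\dots+a_m\le0$ such that
\begin{equation}
\label{bar}
\begin{aligned}
F(s+h,y)&\le F(s,y)+a_0h+o(h)&&\text{as }h\downarrow0,\\
F(s,y+he_j)&\le F(s,y)+a_jh^2+o(h^2)&&\text{as }h\to0,\quad j=1,\dots,m.
\end{aligned}
\end{equation}
\end{defin}

The model case is $F(s,y)=d^2(y,M_s)$, where $M_s$ is an $m$-dimensional manifold whose velocity is $-1/2$ times its mean curvature vector. However, the definition asks for no smoothness of the zero sets of $F$, and the $e_j$'s may depend on $(s,y)$ in an arbitrary way. This is why singularities cause no difficulty.

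\begin{Theor}
\label{compar}
Let $F$ be an $m$-barrier, put $M_s=\{y:F(s,y)=0\}$, and assume that $M_0\ne\emptyset$. Then, for every $\mu\in\R^N$ and every unit vector $e$ of $\R^k$,
$$
d(X,M_{\sigma^2})\preceq\big\|d(\mu,M_0)\,e+\sigma Z_{(k)}\big\| .
$$
In particular, $d(X,M_{\sigma^2})\preceq\sigma\chi_k$ whenever $\mu\in M_0$.
\end{Theor}

For example, let $F=G^2$ with $G(s,y)=\|y-\mu\|^2-ms$. Then (\ref{bar}) holds with $e_j$'s orthogonal to $y-\mu$, $a_0=-2mG$ and $a_j=2G$. The point $\mu$ expands into a sphere, and we obtain
\begin{equation}
\label{sphere}
\big|\|Z\|-\sqrt m\big|\preceq\chi_{k}.
\end{equation}

\section{Exact chi-square bounds}
\label{exactsec}

We begin with arbitrary closed hypotheses. Submanifolds are embedded and have no boundary, and the mean curvature vector $H$ is the trace of the second fundamental form.

\begin{defin}
\label{defR}
Let $M\subset\R^N$ be closed and nonempty, let $m\ge1$ and let $y\in M$. A radius $r>0$ is \emph{admissible} at $y$ if there is an $m$-dimensional $C^2$ submanifold $S$ of $\R^N$ such that
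\begin{itemize}
\item[(i)] $S\cap B(y,r)$ is relatively closed in $B(y,r)$, and $\|H\|\le m/r$ on it;
\item[(ii)] $d(x,M)\le\sigma^2/r$ for $x\in S\cap B(y,r)$, and $d(x,S)\le\sigma^2/r$ for $x\in M\cap B(y,r)$.
\end{itemize}
The \emph{regularity radius} $R(y)$ is the supremum of the admissible radii. We put
$$
\rho(y)=\min\Big\{\sigma\sqrt m,\ \frac{6(m+4)\sigma^2}{R(y)}\Big\}
\quad\text{and}\quad
D_{M,\sigma}(x)=\inf_{y\in M}\big(\|x-y\|-\rho(y)\big)_+ .
$$
\end{defin}

Any $m$-plane through $y$ shows that $R(y)\ge\sigma$. If $r$ is admissible at $y$, then any positive $r'\le r-\|y-y'\|$ is admissible at $y'\in M$, with the same $S$. Hence
\begin{equation}
\label{lip}
R(y)\le R(y')+\|y-y'\|,\qquad y,y'\in M .
\end{equation}
Note also that
\begin{equation}
\label{sandwich}
d(x,M)-\sigma\sqrt m\le D_{M,\sigma}(x)\le d(x,M).
\end{equation}

\begin{Theor}
\label{closed}
Let $M\subset\R^N$ be closed and let $1\le m<N$. Then $D_{M,\sigma}(X)\preceq\sigma\chi_k$ for every $\mu\in M$ and every $\sigma>0$.
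\end{Theor}

The test that rejects when $D_{M,\sigma}(X)>\sigma c_\alpha$ therefore has level $\alpha$. In applications, $m$ is the dimension of the regular part of $M$. The theorem covers hypotheses with boundaries or cusps, and those that are not cut out by $k$ equations, such as rank constraints under an arbitrary covariance structure. It remains true if $R$ is replaced by any lower bound, since this can only decrease the statistic.

We now turn to smooth restrictions. We write $Dq(x)$ for the Jacobian matrix of $q:\R^N\to\R^k$, and $D^2q(x)[e,e]\in\R^k$ for its second derivative in the direction $e$. Whatever the rank of $Dq(x)$, its kernel has dimension at least $m$.

\begin{Theor}
\label{smooth}
Let $1\le k\le N$, let $q:\R^N\to\R^k$ be of class $C^2$, and let $\mu\in\R^N$.
\begin{itemize}
\item[(i)] Let $\Bc\subset\R^k$ be compact and convex. Assume that, for each $x$, there are orthonormal vectors $e_1,\dots,e_m\in\ker Dq(x)$ such that $\frac12\sum_{j=1}^mD^2q(x)[e_j,e_j]\in\Bc$. Then
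$$
d\big(X,\{x:q(x)\in q(\mu)+\sigma^2\Bc\}\big)\preceq\sigma\chi_k .
$$
\item[(ii)] Assume that $\|D^2q(x)[e,e]\|\le L$ for all $x$ and all unit vectors $e$. Then (i) applies with $\Bc=\frac12mL\,\BB_k$, and moreover
$$
d\big(X,\{x:\|q(x)-\EE[q(X)]\|\le\tfrac12kL\sigma^2\}\big)\preceq\sigma\chi_k .
$$
\end{itemize}
\end{Theor}

By Part~(i), the region $q(X+\sigma c_\alpha\BB_N)-\sigma^2\Bc$ covers $q(\mu)$ with probability at least $1-\alpha$. This is the usual profile likelihood region, corrected by $\sigma^2\Bc$. For a scalar quadratic $q(x)=x'Ax+b'x$ with $A$ symmetric, one may take
\begin{equation}
\label{quad}
\Bc=\big[{\rm tr}A-\lambda_{\max}(A),\ {\rm tr}A-\lambda_{\min}(A)\big].
\end{equation}
For holomorphic $q$, choosing the $e_j$'s in pairs $e,{\rm i}e$ gives $\Bc=\{0\}$. This recovers Corollary~1.2 of \citet{Kla18}, without the stochastic localization used there.

A Taylor expansion of $q$ about $X$ turns Part~(ii) into a statement on Wald regions.

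\begin{Corol}
\label{delta}
Under the assumptions of Theorem~\ref{smooth}(ii), with probability at least $1-\alpha$,
$$
\EE[q(X)]\in q(X)+\sigma c_\alpha\,Dq(X)\,\BB_N+\tfrac12(c_\alpha^2+k)L\sigma^2\,\BB_k .
$$
The same holds for $q(\mu)$ in place of $\EE[q(X)]$, with $c^2_\alpha+m$ in place of $c^2_\alpha+k$.
\end{Corol}

The first two terms form the ellipsoid of the delta method. A ball of radius of order $\sigma^2$ thus guarantees its coverage of $\EE[q(X)]$, however large $N$ is and however degenerate $Dq$ is.

Corrections of this size cannot be avoided in general. Take $k=1$ and let $M$ be the sphere of radius $r\ge0$ about the origin. The Gaussian Poincar\'e inequality gives ${\rm Var}\|X\|\le\sigma^2$, so $\EE\|X\|\ge(r^2+m\sigma^2)^{1/2}$ for $\mu\in M$. Taking expectations, any constant $\rho$ with $(d(X,M)-\rho)_+\preceq\sigma\chi_1$ satisfies
$$
\rho\ge\sqrt{r^2+m\sigma^2}-r-\sigma .
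$$
As $m\to\infty$ with $r=o(m\sigma)$, this is of order $\min\{\sigma\sqrt m,m\sigma^2/r\}$, as in Definition~\ref{defR}. The case $r=0$, with $q(x)=\|x\|^2$, shows that the radius $mL/2$ in Theorem~\ref{smooth} cannot be replaced by anything smaller than $(1-m^{-1/2})^2mL/2$.

\section{Singularity-robust tests and their local asymptotic powers}
\label{asysec}

From now on, $N$ and $1\le m<N$ are fixed. We consider a sequence of data distributions with parameter values $\vt_n\in\R^N$, and we test $\vt_n\in M_n$, where the $M_n$'s are nonempty closed sets. We assume that estimators $\hat\vt_n$ and $\hat\Sigma_n$ satisfy
\begin{equation}
\tag{A}
\sqrt n(\hat\vt_n-\vt_n)\tod\mathcal N(0,\Sigma)
\quad\text{and}\quad
\hat\Sigma_n=\Sigma+\op,\quad\text{with $\Sigma$ positive definite.}
\end{equation}
The classical minimum distance statistic and its corrected version are
$$
Q_n=n\,d^2\big(\hat\Sigma_n^{-1/2}\hat\vt_n,\hat\Sigma_n^{-1/2}M_n\big)
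\quad\text{and}\quad
W_n=n\,D^2_{\hat\Sigma_n^{-1/2}M_n,\,n^{-1/2}}\big(\hat\Sigma_n^{-1/2}\hat\vt_n\big).
$$
All statistics may be defined arbitrarily when $\hat\Sigma_n$ is not positive definite.

We speak of the \emph{smooth case} when $M_n=\{x:q(x)=z_n\}$ for a fixed $C^2$ map $q:\R^N\to\R^k$. In this case, let $\Bc(x,\Sigma)$ be the convex hull of the vectors $\frac12\sum_{j=1}^mD^2q(x)[\Sigma^{1/2}e_j,\Sigma^{1/2}e_j]$, over all orthonormal $e_1,\dots,e_m$. Fix any $\varepsilon_0>0$, put $\hat\Bc_n=\Bc(\hat\vt_n,\hat\Sigma_n)+\varepsilon_0\BB_k$, and define
$$
V_n=\inf\big\{n(\hat\vt_n-x)'\hat\Sigma_n^{-1}(\hat\vt_n-x):q(x)\in z_n+n^{-1}\hat\Bc_n\big\}.
$$

\begin{Theor}
\label{valid}
Assume (A) and $\vt_n\in M_n$ for all $n$. Then (i) $\limsup_n\PP[W_n>c_\alpha^2]\le\alpha$; (ii) in the smooth case, if $(\vt_n)$ is bounded, $\limsup_n\PP[V_n>c_\alpha^2]\le\alpha$.
\end{Theor}

Nothing is assumed about the position of $\vt_n$ relative to the singularities. The asymptotic level therefore holds uniformly over any class of null distributions in which every sequence has a subsequence satisfying these assumptions. To describe powers, we use Chernoff's condition along a sequence.

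\begin{defin}
\label{defflat}
Let $y_n\in M_n$ and let $T$ be an $m$-dimensional subspace. The hypotheses are \emph{asymptotically flat along $(y_n)$, with tangent space $T$}, if $d(x,\sqrt n(M_n-y_n))\to d(x,T)$ for all $x\in\R^N$. We then put $\delta(\tau)=d(\Sigma^{-1/2}\tau,\Sigma^{-1/2}T)$.
\end{defin}

\begin{Theor}
\label{power}
Assume (A).
\begin{itemize}
\item[(i)] If $\sqrt n\,d(\vt_n,M_n)\to\infty$, then $\PP[W_n>c_\alpha^2]\to1$.
\item[(ii)] If the hypotheses are asymptotically flat along $(y_n)$ and $\sqrt n(\vt_n-y_n)\to\tau$, then
$$
W_n=Q_n+\op\tod\chi^2_k\big(\delta^2(\tau)\big).
$$
\item[(iii)] In the smooth case, let $y_n\in M_n$ be bounded and let $\eta_n$ be the smallest of the $k$ singular values of $Dq(y_n)$. If $\sqrt n\eta_n\to\infty$ and $\ker Dq(y_n)\to T$, then the hypotheses are asymptotically flat along $(y_n)$, with tangent space $T$. If also $\sqrt n(\vt_n-y_n)\to\tau$, then $V_n=Q_n+\op$.
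\end{itemize}
\end{Theor}

So the correction in $W_n$ has no asymptotic cost wherever the classical justification of the $\chi^2_k$ test applies. In Part~(iii), $\eta_n$ plays the role of the signal strength of \citet{PV17}. The condition $\sqrt n\eta_n\to\infty$ covers both regular points and the regime that they call \emph{beyond contiguity}.

\section{Adaptive Le Cam optimality}
\label{optsec}

Consider models $\{\PP^{(n)}_\vt:\vt\in\Theta\}$, with $\Theta\subset\R^N$ open, that are uniformly locally asymptotically normal (LAN). This means that, whenever $y_n\to y\in\Theta$, there are statistics $\Delta_n$ such that, under $\PP^{(n)}_{y_n}$ and for every bounded $(\tau_n)$,
$$
\log\frac{d\PP^{(n)}_{y_n+\tau_n/\sqrt n}}{d\PP^{(n)}_{y_n}}=\tau_n'\Delta_n-\frac12\tau_n'\Gamma_y\tau_n+\op
\quad\text{and}\quad
\Delta_n\tod\mathcal N(0,\Gamma_y),
$$
with $\Gamma_y$ positive definite. Call the estimators \emph{efficient} if (A) holds, with $\Sigma=\Gamma_y^{-1}$, under every sequence $\vt_n\to y\in\Theta$. These conditions concern the unrestricted model only.

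\begin{Theor}
\label{optimal}
Assume that the model is uniformly LAN and that the estimators are efficient. Let $y_n\in M_n$ converge to $y\in\Theta$, and let $(\phi_n)$ be any tests with $\limsup_n\EE_{y_n}[\phi_n]\le\alpha$.
\begin{itemize}
\item[(i)] If $\sqrt n(\vt_n-y_n)\to0$, then $\limsup_n\EE_{\vt_n}[\phi_n]\le\alpha$. If $\sqrt n(\vt_n-y_n)$ is bounded, then $\limsup_n\EE_{\vt_n}[\phi_n]<1$.
\item[(ii)] If the hypotheses are asymptotically flat along $(y_n)$, then, for every $\delta_0>0$,
$$
\inf_{\tau:\,\delta(\tau)\ge\delta_0}\ \liminf_{n\to\infty}\EE_{y_n+\tau/\sqrt n}[\phi_n]\le\PP\big[\chi^2_k(\delta_0^2)>c_\alpha^2\big],
$$
with equality for the test that rejects when $W_n>c_\alpha^2$.
\end{itemize}
\end{Theor}

The bounds in this theorem are standard; what matters is that one test meets all of them while remaining valid everywhere. By Part~(i) and Theorem~\ref{power}(i), the test based on $W_n$ is consistent against every sequence of alternatives converging in $\Theta$ against which some valid test is consistent. By Part~(ii), it is locally asymptotically maximin along every asymptotically flat sequence. Together with Theorem~\ref{valid}, these are properties (a)--(c) of the introduction. The test based on $V_n$ is also maximin under the conditions of Theorem~\ref{power}(iii), but we do not claim that it is rate-optimal for every~$q$.

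\section{Weak directional signals}
\label{dirsec}

Let $\bar X_n$ be the mean of $n$ independent observations from a distribution $\PP_n$ on the unit sphere of $\R^p$, $p\ge2$. Write its expectation as $\vt_n=\lambda_n\theta_n$, with $\lambda_n>0$ and $\|\theta_n\|=1$. By the Lindeberg theorem, (A) holds for $\bar X_n$ and the sample covariance matrix as soon as the covariance matrix of $\PP_n$ has a positive definite limit. Rotational symmetry is not needed. In the shrinking neighbourhoods of uniformity of \citet{PV17}, this limit is $I_p/p$, which we assume below. The Fisher--von Mises--Langevin family is a full exponential family with mean parameter $\vt_n$, so Theorem~\ref{optimal} applies to it.

\emph{The mode.} For $\mathcal H_0:\theta_n=\theta_0$, take $M=\{t\theta_0:t\ge0\}$ and $m=1$. The hypothesis is asymptotically flat along $(\lambda_n\theta_0)$ exactly when $\sqrt n\lambda_n\to\infty$. In that regime, under the null and under local alternatives, $W_n=np\|(I_p-\theta_0\theta_0')\bar X_n\|^2+\op$, as is the Watson statistic. By Theorem~\ref{power}(i), the test based on $W_n$ is then also consistent against $\theta_n=-\theta_0$, which the Watson test does not detect.

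\emph{The latitude.} For $\mathcal H_0:|\theta_0'\theta_n|=t$, with $0<t<1$, take $q(x)=(\theta_0'x)^2-t^2\|x\|^2$ and $k=1$. If $\sqrt n\lambda_n\to0$, then $Q_n$ converges in law to the squared distance from $Z$ to the cone $\{q=0\}$. As $t\to1$, this limit tends to $\chi^2_{p-1}$. For $p=3$, the limiting rejection probability of the classical $5\%$ test therefore approaches $e^{-3.84/2}\approx0.147$. Theorem~\ref{smooth}(i), (\ref{quad}) and Lemma~\ref{transfer} show that the $\chi^2_1$ critical value is asymptotically valid, at every signal strength, for
$$
\inf\big\{\|\sqrt{np}\,\bar X_n-x\|^2:\ 0\le q(x)+(p-1)t^2\le1\big\}.
$$

\emph{The signal strength.} For $q(x)=\|x\|^2$, (\ref{quad}) gives $\Bc=\{p-1\}$. In the same way, with $k=1$, the set
$$
\Big\{\lambda\ge0:\ \big|\sqrt{np}\,\|\bar X_n\|-\sqrt{np\lambda^2+p-1}\big|\le c_\alpha\Big\}
$$
covers $\lambda_n$ with asymptotic probability at least $1-\alpha$, however fast $\lambda_n$ vanishes.

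\section{Summary}
\label{sumsec}

In Gaussian shift models, the chi-square critical value can be kept for every closed hypothesis, and for all smooth restrictions with bounded second derivatives, after an explicit correction. In regular models of fixed dimension, the resulting test for closed hypotheses is valid and rate-optimal in every regime. It is equivalent to the classical test, hence maximin, whenever the hypothesis is asymptotically flat.

Some limits should be noted. Within $O(n^{-1/2})$ of a singularity, the tests may be conservative, and we prove no optimality there beyond the rate. The constant $6(m+4)$ has not been optimized, and Theorem~\ref{smooth} is the more practical result when it applies. Finally, singularities of the unrestricted model itself, as in finite mixtures, are outside our assumptions.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{compar}]
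Write $t=\sigma^2$. Let $g:[0,\infty]\to[0,1]$ be continuous and nondecreasing, with $g(0)=0$ and $g(r)=1$ for large $r$. For $K>0$, the function
$$
f_K(x)=\min\Big\{1,\ \inf_y\big[g(\|x-y\|)+KF(t,y)\big]\Big\}
$$
is uniformly continuous, because $g$ is. For $s\in[0,t]$ and $x,z\in\R^N$, put
$$
u(s,x)=\EE\big[f_K(x+\sqrt{t-s}\,Z)\big],\qquad
w(s,z)=\EE\Big[g\Big(\big\|\,\|z\|e+\sqrt{t-s}\,Z_{(k)}\big\|\Big)\Big].
$$
Both functions are continuous, with values in $[0,1]$. For $s<t$, we have $\partial_su+\frac12\Delta u=0$. The restriction of $w$ to any $k$-dimensional subspace satisfies the same equation in that subspace. Moreover, the Poisson representation of the noncentral chi-square law gives
$$
w(s,z)=\sum_{i\ge0}e^{-b}\frac{b^i}{i!}\,\EE\big[g(\sqrt{t-s}\,\chi_{k+2i})\big],\qquad b=\frac{\|z\|^2}{2(t-s)},
$$
and the expectations increase strictly with $i$. Hence $w(s,\cdot)$ is smooth on $\R^N$, and $\nabla w(s,z)$ is a positive multiple of $z$.

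We claim that, for all $s,x,y$,
\begin{equation}
\label{claim}
u(s,x)\le w(s,x-y)+KF(s,y).
\end{equation}
Suppose not. For $\epsilon>0$, put $U(s,x)=u(s,x)-\epsilon\{\|x\|^2+(N+1)(t-s)\}$, so that $\partial_sU+\frac12\Delta U=\epsilon$. If $\epsilon$ is small, the continuous function
$$
\Phi(s,x,y)=U(s,x)-w(s,x-y)-KF(s,y)
$$
takes a value $\gamma>0$. On $\{\Phi\ge\gamma\}$, we have $\epsilon\|x\|^2\le1$ and $w(s,x-y)\le1-\gamma$. Since $w(s,z)\to1$ as $\|z\|\to\infty$, uniformly in $s$, this set is compact. So $\Phi$ attains a positive maximum at some $(s,x,y)$. The definition of $f_K$ gives $\Phi(t,\cdot,\cdot)\le0$, hence $s<t$.

Take $e_j$ and $a_j$ from Definition~\ref{defbar} at $(s,y)$. Let $T$ be the span of the $e_j$'s, and put $z=x-y$. We perturb the maximizer in four ways.
\begin{enumerate}
\item Moving $y$ alone along $e_j$ gives $w(s,z-he_j)\ge w(s,z)-Ka_jh^2+o(h^2)$. Thus $e_j'\nabla w(s,z)=0$ for all $j$, so that $z\in T^\perp$.
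\item Moving $x$ and $y$ together along $\pm e_j$ leaves $w$ unchanged, and gives $\frac12D^2U(s,x)[e_j,e_j]\le Ka_j$.
\item Moving $x$ alone in the directions of $T^\perp$ gives $\frac12\Delta_{T^\perp}U(s,x)\le\frac12\Delta_{T^\perp}w(s,z)$, where $\Delta_{T^\perp}$ is the Laplacian in those directions. Since $z$ lies in the $k$-dimensional subspace $T^\perp$, the right side equals $-\partial_sw(s,z)$.
\item Increasing $s$ gives $\partial_sU(s,x)\le\partial_sw(s,z)+Ka_0$.
\end{enumerate}
Adding the inequalities in 2--4 yields $\epsilon=\partial_sU+\frac12\Delta U\le K\sum_{j=0}^ma_j\le0$. This contradiction proves~(\ref{claim}).

Apply (\ref{claim}) with $s=0$, $x=\mu$ and $y$ a point of $M_0$ closest to $\mu$. This gives $\EE[f_K(X)]\le w(0,\mu-y)$. If $r<d(x,M_t)$, then $F(t,\cdot)$ has a positive minimum on $x+r\BB_N$, so that $f_K(x)\ge g(r)$ for large $K$. Hence $\lim_{K\to\infty}f_K(x)\ge g(d(x,M_t))$, and monotone convergence gives $\EE[g(d(X,M_t))]\le w(0,\mu-y)$. It remains to let $g$ increase to the indicator of $(c,\infty]$, for any $c\ge0$.
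\end{proof}

The proof of Theorem~\ref{closed} needs a barrier that uses only a bounded piece of a manifold.

\begin{Lem}
\label{pancake}
Let $1\le m<N$ and $r^2\ge10m+25$. Let $S$ be an $m$-dimensional $C^2$ submanifold through the origin. Assume that $S_0=S\cap r\BB_N$ is compact and that $\|H\|\le m/r$ on $S_0$. Then
$$
\Big(d(Z,S_0)-\frac{5(m+3)}{2r}\Big)_+\preceq\chi_k .
$$
\end{Lem}

\begin{proof}
Put $\ell=r^2/5-1\ge2m+4$ and $\omega=5(m+3)/(\sqrt8\,r)$. Then $r^2\omega^2\ge50$ and $\omega\ge3m/(2r)$. For $s\in[0,1]$, define
$$
G(s,y)=e^{\|y\|^2/5-\ell s},\qquad
\Psi=\omega^2(1+s-G),\qquad
F_0(s,x)=\min_{y\in S_0}\big\{\|x-y\|^2-\Psi(s,y)\big\},
$$
and $F=(\min\{(F_0)_+,\omega^2/4\})^3$. We have $F(0,0)=0$, and $F(1,x)=0$ implies $d(x,S_0)\le\sqrt2\,\omega=5(m+3)/(2r)$. By Theorem~\ref{compar}, it suffices to show that $F$ is an $m$-barrier for $\sigma=1$.

The function $F_0$ is locally Lipschitz. So (\ref{bar}) holds, with all $a_j=0$, wherever $F_0\le0$. The same is true wherever $F_0\ge\omega^2/4$, since $F$ is maximal there. At the remaining points, $F=F_0^3$ locally, and it is enough to verify~(\ref{bar}) for $F_0$.

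Fix then $(s,x)$ with $s<1$ and $0<F_0(s,x)<\omega^2/4$. Let $y$ be a minimizer and put $z=x-y$. Below, $G$ and $\Psi$ are evaluated at $(s,y)$. From $\Psi<\|z\|^2<\Psi+\omega^2/4$, we get $\|z\|\le3\omega/2$ and $G<9/4$. Since $\log(9/4)<1$, the latter gives $\|y\|^2<5(\ell+1)=r^2$. So $y$ is interior to $S_0$ in $S$. With $\Pi$ the projection on the tangent space of $S$ at $y$, the first-order condition reads
\begin{equation}
\label{foc}
\Pi z=-\tfrac12\Pi\nabla\Psi=\tfrac15\omega^2G\,\Pi y .
\end{equation}

Choose an orthonormal tangent basis $t_1,\dots,t_m$, a unit normal $\nu$ and $\beta\in[0,\pi/2]$ such that $z=\|z\|(t_1\sin\beta+\nu\cos\beta)$. Put $e_1=t_1\cos\beta-\nu\sin\beta$, and $e_j=t_j$ for $j\ge2$. The $e_j$'s are orthonormal and orthogonal to $z$. Writing $S$ as a graph over its tangent space gives curves $y_j(h)=y+ht_j+\frac12h^2n_j+o(h^2)$ in $S_0$, with $\sum_jn_j=H$. Now
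$$
F_0(s,x+he_j)\le\|x+he_j-y_j(h)\|^2-\Psi(s,y_j(h)),
$$
with equality at $h=0$. On the right side, the coefficient of $h$ is $2z'(e_j-t_j)-t_j'\nabla\Psi$, which vanishes by~(\ref{foc}). The coefficient of $h^2$ is
$$
a_j=\|e_j-t_j\|^2-z'n_j-\tfrac12n_j'\nabla\Psi-\tfrac12D^2\Psi[t_j,t_j].
$$
Keeping $y$ fixed while $s$ increases, we may take $a_0=-\partial_s\Psi=-\omega^2(1+\ell G)$. Therefore
$$
\sum_{j=0}^ma_j=2(1-\cos\beta)-z'H-\omega^2+\omega^2G\Big(\frac{y'H+m}5+\frac{2\|\Pi y\|^2}{25}-\ell\Big).
$$
Here $1-\cos\beta\le\sin^2\beta$ and $|z'H|\le3\omega m/(2r)\le\omega^2$. Since $y'H\le m$ and $\ell\ge2m+4$, the last bracket is at most
$$
\frac{2m+2(\ell+1)}5-\ell\le-\frac{2(\ell+1)}5=-\frac{2r^2}{25}.
$$
It thus remains to show that $\sin^2\beta\le r^2\omega^2G/25$. If $G\ge1/2$, this follows from $r^2\omega^2\ge50$. If $G<1/2$, then $\|z\|^2>\Psi>\omega^2/2$, and (\ref{foc}) gives
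$$
\sin^2\beta=\frac{\|\Pi z\|^2}{\|z\|^2}\le\frac{2r^2\omega^2G^2}{25}\le\frac{r^2\omega^2G}{25}.
$$
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{closed}]
Since $D_{M,\sigma}(x)=\sigma D_{M/\sigma,1}(x/\sigma)$, we may take $\sigma=1$. Put $C=6(m+4)$ and $R=R(\mu)$. If $R\le C/\sqrt m$, then $\rho(\mu)=\sqrt m$, so $D_{M,1}(X)\le(\|Z\|-\sqrt m)_+$ and (\ref{sphere}) applies.

Otherwise, take $r\in(C/\sqrt m,R)$. It is admissible at $\mu$, with some manifold $S$, and $r^2>36(m+8)$. Put $r_0=0.99r$, so that $r_0+2/r<r$ and $r_0^2\ge10m+25$. Choose $y_0\in S$ with $\|y_0-\mu\|\le1/r$. The set $S_0=S\cap(y_0+r_0\BB_N)$ is a compact subset of $B(\mu,r)$, on which $\|H\|\le m/r_0$. Lemma~\ref{pancake} gives
$$
d(y_0+Z,S_0)\le Y+\frac{5(m+3)}{2r_0},\qquad\text{with }0\le Y\preceq\chi_k .
$$
Each point of $S_0$ is within $1/r$ of some $y\in M$, and $\|y-\mu\|\le r_0+2/r<R$. For such a $y$, (\ref{lip}) gives $R(y)\le2R$, hence $\rho(y)\ge C/(2R)$. Consequently,
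$$
D_{M,1}(\mu+Z)\le\Big(Y+\frac{5(m+3)}{1.98\,r}+\frac2r-\frac C{2R}\Big)_+\le Y+\frac C2\Big(\frac1r-\frac1R\Big).
$$
Letting $r\uparrow R$ proves the result, also when $R=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{smooth}]
We treat both parts together. Let $f:[0,\sigma^2]\times\R^N\to\R^k$ be continuous and, for $s<\sigma^2$, differentiable in $s$ and $C^2$ in $y$. Let $\Bc$ be compact and convex. Assume that, at each $(s,y)$ with $s<\sigma^2$, there are orthonormal $e_1,\dots,e_m\in\ker Df(s,y)$ such that
\begin{equation}
\label{bstar}
b^*:=\partial_sf(s,y)+\frac12\sum_{j=1}^mD^2f(s,y)[e_j,e_j]\in\Bc .
\end{equation}
We show that the continuous function $F(s,y)=\min_{b\in\Bc}\|f(s,y)-f(0,\mu)-sb\|^2$ is an $m$-barrier. Fix $(s,y)$ and a minimizer $b$, and put $v=f(s,y)-f(0,\mu)-sb$. Since $Df(s,y)e_j=0$,
$$
F(s,y+he_j)\le\|f(s,y+he_j)-f(0,\mu)-sb\|^2=F(s,y)+h^2\,v'D^2f[e_j,e_j]+o(h^2).
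$$
By convexity, $sb+hb^*\in(s+h)\Bc$ for $h>0$, so that
$$
F(s+h,y)\le\|f(s+h,y)-f(0,\mu)-sb-hb^*\|^2=F(s,y)+2h\,v'(\partial_sf-b^*)+o(h).
$$
By (\ref{bstar}), the $m+1$ coefficients sum to zero. As $F(0,\mu)=0$, Theorem~\ref{compar} yields
$$
d\big(X,\{x:f(\sigma^2,x)\in f(0,\mu)+\sigma^2\Bc\}\big)\preceq\sigma\chi_k .
$$

Part~(i) is the case $f(s,y)=q(y)$, and the first claim in~(ii) is immediate. For the second claim, take $f(s,y)=\EE[q(y+\sqrt{\sigma^2-s}\,Z)]$, which is well defined because $q$ grows at most quadratically. Then $f(0,\mu)=\EE[q(X)]$, $f(\sigma^2,\cdot)=q$, $\partial_sf=-\frac12\Delta f$, and $\|D^2f[e,e]\|\le L$ for unit $e$. Complete any orthonormal $e_1,\dots,e_m\in\ker Df(s,y)$ into an orthonormal basis. Then $b^*=-\frac12\sum_{j>m}D^2f[e_j,e_j]$, so (\ref{bstar}) holds with $\Bc=\frac12kL\,\BB_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{delta}]
With probability at least $1-\alpha$, there is an $x$ with $\|x-X\|\le\sigma c_\alpha$ and $\|q(x)-\EE[q(X)]\|\le kL\sigma^2/2$. Taylor's formula gives $\|q(x)-q(X)-Dq(X)(x-X)\|\le Lc_\alpha^2\sigma^2/2$. The argument for $q(\mu)$ is the same.
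\end{proof}

For the asymptotic results, we write $D_M=D_{M,1}$, and we denote the corresponding $R$ and $\rho$ by $R_M$ and $\rho_M$. The first lemma handles the estimation of $\Sigma$.

\begin{Lem}
\label{stab}
For all $K_0,\epsilon>0$, there is $\gamma>0$ such that $|D_{AM}(Ax)-D_M(x)|\le\epsilon$ for every closed set $M$, every $x$ with $d(x,M)\le K_0$, and every matrix $A$ with operator norm $\|A-I_N\|\le\gamma$.
\end{Lem}

\begin{proof}
Fix $K\ge1$ and $a>0$, and assume that $A$ and $A^{-1}$ are within $\gamma=a/(K^2+1)$ of $I_N$. Let $y\in M$; by translation, take $y=0$. Let $r\le K$ be admissible for $M$ at $0$, with manifold $S$. We check that $r'=r/(1+a)$ is admissible for $AM$ at $0$, with the same $S$. Condition~(i) is clear. A point of $S\cap B(0,r')$ is within $1/r$ of some $v\in M$, hence within $1/r+\gamma(K+1/r)\le1/r'$ of $Av$. If $v\in M$ and $\|Av\|<r'$, then $\|v\|<r$, so that $d(Av,S)\le1/r+\gamma K\le1/r'$.

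It follows that $R_{AM}(Ay)\ge\min\{R_M(y),K\}/(1+a)$, hence that
$$
\rho_{AM}(Ay)\le(1+a)\max\{\rho_M(y),6(m+4)/K\}.
$$
The roles of $M$ and $AM$ can be exchanged, and $\rho\le\sqrt m$. Taking $K$ large and $a$ small, we conclude that $\rho_{AM}(Ay)-\rho_M(y)\to0$ as $A\to I_N$, uniformly in $M$ and $y$. Finally, the infimum defining $D_M(x)$ can be restricted to $\|x-y\|\le d(x,M)+\sqrt m$, and similarly for $D_{AM}(Ax)$. For these $y$'s, $\|A(x-y)\|-\|x-y\|\to0$ uniformly.
\end{proof}

In particular, $W_n$ is a continuous, hence measurable, function of $(\hat\vt_n,\hat\Sigma_n)$.

\begin{Lem}
\label{transfer}
Let $Z_n\tod Z$, and let $f_n$ be $1$-Lipschitz functions with $f_n(Z)\preceq\chi_k$. If $U_n\le f_n(Z_n)+\op$, then $\limsup_n\PP[U_n>c]\le\PP[\chi_k>c]$ for all $c$.
\end{Lem}

\begin{proof}
By Skorokhod's representation, versions of $Z_n$ and $Z$ satisfy $|f_n(Z_n)-f_n(Z)|\le\|Z_n-Z\|\to0$ almost surely. Hence $\limsup_n\PP[U_n>c]\le\PP[\chi_k>c-\epsilon]$ for every $\epsilon>0$. The law of $\chi_k$ is continuous.
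\end{proof}

The statistics $Q_n$, $W_n$ and $V_n$, and the assumptions of Sections~\ref{asysec}--\ref{optsec}, are invariant under invertible linear changes of parameter. In the remaining proofs, we therefore take $\Sigma=I_N$, and we put $Z_n=\sqrt n(\hat\vt_n-\vt_n)$ and $A_n=\hat\Sigma_n^{-1/2}=I_N+\op$.

\begin{proof}[Proof of Theorem~\ref{valid}]
(i) The set $L_n=\sqrt n(M_n-\vt_n)$ contains the origin, so $d(Z_n,L_n)=O_{\rm P}(1)$. Lemma~\ref{stab} gives $W_n^{1/2}=D_{A_nL_n}(A_nZ_n)=D_{L_n}(Z_n)+\op$. The function $D_{L_n}$ is $1$-Lipschitz, so Theorem~\ref{closed} and Lemma~\ref{transfer} give the result.

(ii) Passing to subsequences, we may assume that $\vt_n\to\vt$. Let $q_2$ be the second-order Taylor polynomial of $q$ at $\vt$, and let $\zeta$ be a smooth, compactly supported function equal to one near the origin. Put
$$
\tilde q(x)=q_2(x)+\zeta\big((x-\vt)/b\big)\{q(x)-q_2(x)\}.
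$$
Then $\tilde q=q$ near $\vt$, and $\sup_x\|D^2\tilde q(x)-D^2q(\vt)\|\to0$ as $b\to0$. For a small fixed $b$, Theorem~\ref{smooth}(i) therefore applies to $\tilde q$ with $\Bc'=\Bc(\vt,I_N)+\frac12\varepsilon_0\BB_k$. Taking $\sigma^2=1/n$, we get $d(Z,L_n')\preceq\chi_k$, where
$$
L_n'=\big\{u:\tilde q(\vt_n+u/\sqrt n)\in\tilde q(\vt_n)+n^{-1}\Bc'\big\}.
$$
Fix $0<c<c_\alpha$. With probability tending to one, three things hold: $\Bc'\subset\hat\Bc_n$, by Hausdorff continuity of $\Bc(\cdot,\cdot)$; $c\|A_n\|\le c_\alpha$; and $\tilde q=q$ at $\vt_n$ and on $\hat\vt_n+cn^{-1/2}\BB_N$. On this event, $d(Z_n,L'_n)\le c$ implies $V_n\le c_\alpha^2$. Lemma~\ref{transfer} then gives $\limsup_n\PP[V_n>c_\alpha^2]\le\PP[\chi_k>c]$. Let $c\uparrow c_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{power}]
(i) By (\ref{sandwich}), $W_n^{1/2}\ge\|A_n^{-1}\|^{-1}\{\sqrt n\,d(\vt_n,M_n)-\|Z_n\|\}-\sqrt m$, which diverges in probability.

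(ii) Put $L_n=\sqrt n(M_n-y_n)$ and $Y_n=\sqrt n(\hat\vt_n-y_n)\tod Z+\tau$. Distance functions are $1$-Lipschitz, so $d(\cdot,L_n)\to d(\cdot,T)$ uniformly on bounded sets. Fix $K$ and $r$. For large $n$, the radius $r$ is then admissible, with $S=T$, at every point of $L_n\cap K\BB_N$. Hence $\rho_{L_n}\to0$ uniformly on bounded subsets of $L_n$. Since $\rho_{L_n}\le\sqrt m$ everywhere, $D_{L_n}\to d(\cdot,T)$ uniformly on bounded sets. Lemma~\ref{stab} gives $W_n=d^2(Y_n,T)+\op$. The same expansion holds for $Q_n=d^2(A_nY_n,A_nL_n)$, and the result follows.

(iii) For large $n$, $J_n=Dq(y_n)$ has rank $k$. Its Moore--Penrose inverse $J_n^+$ is injective, with norm $1/\eta_n$. Let $\Pi_n=J_n^+J_n$ be the projection on $(\ker J_n)^\perp$. By Taylor's formula,
$$
G_n(u):=\sqrt n\,J_n^+\{q(y_n+u/\sqrt n)-z_n\}=\Pi_nu+O\big(1/(\sqrt n\eta_n)\big),
$$
uniformly for bounded $u$. Fix $K$. For a nonempty closed set $\Bc\subset K\BB_k$, put
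$$
L_n(\Bc)=\{u:q(y_n+u/\sqrt n)\in z_n+n^{-1}\Bc\}=\{u:G_n(u)\in n^{-1/2}J_n^+\Bc\}.
$$
The elements of $n^{-1/2}J_n^+\Bc$ have norm at most $K/(\sqrt n\eta_n)$. So bounded points $u\in L_n(\Bc)$ satisfy $\Pi_nu=o(1)$. Conversely, take a bounded $u\in\ker J_n$ and any $b\in n^{-1/2}J_n^+\Bc$. The continuous map $v\mapsto b+v-G_n(u+v)$ sends the unit ball of $(\ker J_n)^\perp$ into a ball of radius $o(1)$ about the origin of that space. By Brouwer's theorem, it has a fixed point $v=o(1)$, and then $u+v\in L_n(\Bc)$.

Since $\ker J_n\to T$, we conclude that $d(\cdot,L_n(\Bc))\to d(\cdot,T)$, uniformly on bounded sets and uniformly in $\Bc$. The choice $\Bc=\{0\}$ gives asymptotic flatness. If $\sqrt n(\vt_n-y_n)\to\tau$, then $\hat\Bc_n$ is bounded in probability. Hence $V_n=d^2(A_nY_n,A_nL_n(\hat\Bc_n))=d^2(Y_n,T)+\op=Q_n+\op$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{optimal}]
(i) If $\sqrt n(\vt_n-y_n)\to0$, the likelihood ratio tends to one in probability, so the total variation distance between $\PP^{(n)}_{\vt_n}$ and $\PP^{(n)}_{y_n}$ tends to zero. If $\sqrt n(\vt_n-y_n)$ is bounded, the two sequences are mutually contiguous. Then $\EE_{\vt_n}[\phi_n]\to1$ along a subsequence would force $\EE_{y_n}[\phi_n]\to1$ along it.

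(ii) Along a subsequence, $(\phi_n,\Delta_n)$ converges in law under $\PP^{(n)}_{y_n}$ to some $(\phi,Z)$, with $\EE[\phi]\le\alpha$. By Le Cam's third lemma \citep[Theorem~6.6]{vdV98}, the power at $y_n+\tau/\sqrt n$ converges along it to $\EE[\phi\exp(\tau'Z-\|\tau\|^2/2)]$, for every $\tau$. Average this limit over $\tau$ uniform on the sphere of radius $\delta_0$ in $T^\perp$. The averaged exponential is an increasing function of $d(Z,T)$. By the Neyman--Pearson lemma, the average power is thus at most that of the test $\{d(Z,T)>c_\alpha\}$, which is $\PP[\chi^2_k(\delta_0^2)>c_\alpha^2]$. Some $\tau$ on this sphere therefore satisfies the stated bound. Equality for $W_n$ follows from Theorem~\ref{power}(ii), since noncentral chi-square laws increase stochastically with the noncentrality parameter.
\end{proof}

\end{document}
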